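\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\mathrm{tr}}

\title{\bf A Short Proof of the Kullback--Leibler Risk Bounds for the Graphical Horseshoe}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the Kullback--Leibler risk bounds of Li, Craig and Bhadra for the graphical horseshoe prior and for bounded element-wise priors. Earlier arguments fit a whole cube inside an information neighborhood of the true precision matrix. We observe that one third of a cube is enough, and that a single second moment supplies it. The horseshoe enters only through a one-line pointwise inequality. The proof uses no special functions, asymptotic expansions or eigenvalue conditions. It gives explicit constants at every sample size, and it covers the half-Cauchy prior on the global shrinkage parameter.
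\end{abstract}

\noindent{\it Keywords:} Ces\`aro-average risk; horseshoe prior; information neighborhood; precision matrix.

\section{Introduction}
\label{sec:intro}

The precision matrix of a normal vector encodes its conditional independence graph, and estimating it under sparsity is a basic task in high-dimensional statistics. Two standard tools are the graphical lasso \citep{friedman2008} and its Bayesian counterpart \citep{wang2012}. \citet{li2019} introduced the graphical horseshoe, in which the off-diagonal elements receive the horseshoe prior of \citet{carvalho2010}. Their main theorem, Theorem~3.2, bounds the predictive Kullback--Leibler risk through the prior mass of an information neighborhood. It shows that every zero of the true matrix improves the lower bound on this mass by a logarithmic factor.

This paper gives a simpler proof of that theorem. We draw a matrix uniformly from a small cube around the truth. The perturbations of the free elements are independent and centered, so the cross terms in a quadratic bound for the divergence have mean zero. What remains is controlled by the trace of the covariance matrix. Markov's inequality then places a third of the cube in the neighborhood, and the theorem follows on multiplying this volume by a lower bound for the prior density.

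Earlier arguments are reviewed next. Section~\ref{sec:prior} describes the priors and Section~\ref{sec:KL} states the theorem. Section~\ref{sec:const}, which is not used in its proof, examines what the constants must depend on, and Section~\ref{sec:conc} concludes. Proofs are in the Supplementary Material at the end of this document.

\subsection{Related Works on Prior Mass Bounds}

The reduction from risk to prior mass is due to \citet{barron1988}. \citet{carvalho2010} applied it to a normal mean, using two-sided bounds on the horseshoe density that they derived from the exponential integral. \citet{li2019} bracket the information neighborhood between two cubes and import these density bounds. They then evaluate the mass of an interval by a substitution, an integration by parts and an expansion of the arctangent. Their argument is asymptotic in the size of the neighborhood and keeps the global scale fixed. It also verifies the inclusion of the inner cube in one direction only, and Section~\ref{app:const} shows that the inclusion can fail in others. \citet{li2021} state an extension to multivariate regression.

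Prior mass bounds also occur in work on posterior contraction, including \citet{banerjee2015} and, for horseshoe priors, \citet{sagar2024} and \citet{ghosh2026}. The usual argument there inscribes a cube with the help of bounds on the eigenvalues of the true matrix. The hypotheses of \citet{li2019} do not provide such bounds uniformly in the dimension. From this literature we take the eigenvalue formula for the divergence, and the observation that truncation to positive definite matrices can only increase the prior density there.

Averaging a loss over a centered perturbation is a familiar device in PAC-Bayesian analysis; see \citet{dalalyan2008} for regression. Bounding a scale mixture from below by discarding part of the mixing distribution is also standard. Our contribution is to show that these two devices are all that the prior mass bounds require.

\section{The Graphical Horseshoe Prior}
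\label{sec:prior}

\subsection{The Hierarchical Model}

Let $y_1,\ldots,y_n$ be independent $\mathrm{Normal}(\mathbf 0,\Sigma_0)$ vectors, with $\Sigma_0=(\sigma_{ij0})$ and $\Omega_0=\Sigma_0^{-1}=(\omega_{ij0})$. Write $\mathcal S_p$ for the cone of $p\times p$ positive definite matrices. Volumes and densities refer to the $d=p(p+1)/2$ free elements $\omega_{ij}$, $i\le j$, of a symmetric matrix $\Omega$. Define the cube
\[
Q_\delta=\{\Omega:\ |\omega_{ij}-\omega_{ij0}|<\delta\ \text{ for all } i\le j\}.
\]

An element-wise prior $\nu$ has density
\begin{equation}
\label{eq:prior}
Z^{-1}\prod_{i\le j}f_{ij}(\omega_{ij})\,1_{\Omega\in\mathcal S_p},
\end{equation}
where the $f_{ij}$ are probability densities, so that $Z\le1$. The graphical horseshoe takes $\omega_{ij}\sim\mathrm{Normal}(0,\lambda_{ij}^2\tau^2)$ for $i<j$, with independent standard half-Cauchy scales $\lambda_{ij}$ and $\tau$. Its off-diagonal $f_{ij}$ therefore equal the horseshoe density $h_\tau$ given below, and the product in \eqref{eq:prior} is averaged over $\tau$. Normalizing separately for each $\tau$ would not affect our lower bounds.

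The diagonal needs a comment. \citet{li2019} write $f_{ii}\propto1$. This gives $\nu$ infinite mass, because increasing a diagonal element preserves positive definiteness. Our bounds on prior mass hold as stated for that measure, with $f_{ii}=1$ and $Z=1$. The risk inequality requires a probability measure, since rescaling $\nu$ changes prior masses and leaves posteriors unchanged. For the risk we allow any probability densities $f_{ii}$ that are positive and continuous near $\omega_{ii0}$, such as the flat density on $(0,L)$ with $L>\max_i\omega_{ii0}$.

\subsection{A Pointwise Bound on the Density}

Let $\phi$ be the standard normal density, and put $t=\lambda_{ij}\tau$. Keeping only the scales $t\ge|x|$ gives
\begin{equation}
\label{eq:hs}
h_\tau(x)=\int_0^\infty\frac{\phi(x/t)}{t}\,\frac{2\tau\,dt}{\pi(\tau^2+t^2)}
\ge\frac{\phi(1)}{\pi}\int_{|x|}^\infty\frac{2\tau\,dt}{t(\tau^2+t^2)}
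=\frac{\phi(1)}{\pi\tau}\log\Big(1+\frac{\tau^2}{x^2}\Big).
\end{equation}
Since $\phi(1)/\pi>1/13$, it follows that
\begin{equation}
\label{eq:hs2}
h_\tau(x)\ge\tfrac1{26}\log(1+x^{-2})\qquad\text{for }1\le\tau\le2.
\end{equation}
This range of $\tau$ has half-Cauchy probability $(2/\pi)\arctan(1/3)>1/5$.

For each prior under consideration, fix $c,\rho\in(0,1]$ such that
\begin{equation}
\label{eq:c}
f_{ij}(\omega_{ij})\ge c\qquad\text{for all } i\le j \text{ and all }\Omega\in Q_\rho\cap\mathcal S_p .
\end{equation}
Such numbers exist whenever the densities are continuous and positive near the true values. For the horseshoe we require \eqref{eq:c} for all $\tau\in[1,2]$. By \eqref{eq:hs2}, its off-diagonal densities permit a choice of $c$ that depends only on $\max_{i<j}|\omega_{ij0}|$.

\section{Kullback--Leibler Risk Bounds}
\label{sec:KL}

Write $p_\Omega$ for the $\mathrm{Normal}(\mathbf 0,\Omega^{-1})$ density and $D(f\|g)=\int f\log(f/g)$. The information neighborhood and the Ces\`aro-average risk are
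\[
A_\epsilon=\{\Omega\in\mathcal S_p: D(p_{\Omega_0}\|p_\Omega)\le\epsilon\},
\qquad
R_n=\frac1n\sum_{j=1}^n\E\,D(p_{\Omega_0}\|\hat p_j).
\]
Here $\hat p_j$ is the Bayes predictive density of $y_j$, that is, the posterior mean of $p_\Omega$ given $y_1,\ldots,y_{j-1}$. The following classical inequality links the two. Its short proof is recalled in Section~\ref{app:barron}.

\begin{lemma}[\citealp{barron1988}]
\label{lm:barron}
If $\nu$ is a probability measure with $\nu(A_\epsilon)>0$, then $R_n\le\epsilon-n^{-1}\log\nu(A_\epsilon)$.
\end{lemma}

\citet{li2019} assume that $\sum_{i,j}\sigma_{ij0}=Mp$ and that
\begin{equation}
\label{eq:cube}
Q_{2/(Mn^{1/2}p)}\subset\mathcal S_p .
\end{equation}
The next result is their Theorem~3.2, with the constants made explicit and without the need for \eqref{eq:cube}.

\begin{theorem}
\label{thm:main}
Let $\sum_{i,j}\sigma_{ij0}=Mp$, and let $\Omega_0$ have $p_0$ zero and $p_1$ nonzero elements. For every $n\ge1$, the priors below satisfy $R_n\le\frac1n-\frac1n\log\nu(A_{1/n})$, and:

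(1) Under the graphical horseshoe prior,
\[
\log\nu(A_{1/n})>p_0\log\Big\{\frac{C_1}{Mn^{1/2}p}\log(2Mn^{1/2}p)\Big\}+p_1\log\frac{C_2}{n^{1/2}p},
\]
whenever the right side is defined, that is, whenever $2Mn^{1/2}p>1$.

(2) Under any element-wise prior whose densities are continuous and positive near the true values,
\[
\log\nu(A_{1/n})>p^2\log\frac{K_1}{n^{1/2}p}.
\]

For any $V\ge\max\{M,\,1/\rho,\,\tr(\Sigma_0)/p\}$, the constants may be taken to be
\begin{equation}
\label{eq:const}
C_1=\frac{M}{13V},\qquad C_2=\frac{c}{15V},\qquad K_1=\frac{c}{3V}.
\end{equation}
\end{theorem}

The proof is in Section~\ref{app:main}. The constants are free of $n$. They are also free of $p$ when $M$, $c$, $\rho$ and a bound on the average variance are fixed. The largest eigenvalue plays no role: for instance, $\Sigma_0=\mathrm{diag}(p+1,1,\ldots,1)$ has $M=\tr(\Sigma_0)/p=2$ in every dimension. As in the original statement, $p_0$ and $p_1$ count each off-diagonal pair twice. The proof gives the stronger bounds \eqref{eq:mass2} and \eqref{eq:mass1}, which count each pair once.

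Our indexing of $R_n$ is the one under which $nR_n$ is the divergence between the true joint density and the Bayes marginal, the form also used by \citet{li2021}. In the notation of \citet{li2019}, the $j$th term conditions on $j$ observations rather than $j-1$. The explicit risk bounds are the same under that convention. Indeed, by Lemma~\ref{lm:barron} the shifted sum is at most $(n+1)R_{n+1}\le1-\log\nu(A_{1/(4n)})$, and we prove Parts (1) and (2) for the smaller set $A_{1/(4n)}$.

\section{Dependence of the Constants on the True Matrix}
\label{sec:const}

The original statement does not say what its constants depend on. Ours involve the average variance, and one may ask whether they can be expressed through the original hypotheses instead. They can, and this is the only use we make of \eqref{eq:cube}.

\begin{theorem}
\label{thm:const}
Suppose that \eqref{eq:cube} holds at a sample size $n_0$, and let $U=\max\{M,1/\rho\}$.

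(1) We have $\tr(\Sigma_0)/p\le Mn_0^{1/2}/2$. Hence Theorem~\ref{thm:main} applies with $V=n_0^{1/2}U$.

(2) For $n\ge n_0$, the bounds of Theorem~\ref{thm:main} remain true with $V=n_0^{1/p}U$ in \eqref{eq:const}.

(3) In neither part of Theorem~\ref{thm:main} can the constants depend on $M$, $c$ and $\rho$ alone, even for $n\ge n_0$.
\end{theorem}

The proof is in Section~\ref{app:const}. Part (2) is useful when $\Omega_0$ and $p$ vary with $n$, and \eqref{eq:cube} is known only at the current sample size. Taking $n_0=n$ shows that $V=2U$ works as soon as $p\ge\log_2 n$. Part (3) shows that some further dependence on $\Omega_0$ is unavoidable in general.

\section{Conclusions}
\label{sec:conc}

A lower bound on prior mass does not require an information neighborhood to contain a cube. A fixed fraction of the cube costs only an additive constant in the logarithm, and it can be obtained from a second moment. Together with the pointwise inequality \eqref{eq:hs}, this proves the risk bounds of \citet{li2019}. The volume estimate does not involve the prior, so the same argument applies to any shrinkage prior whose density can be bounded from below near the truth.

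\section*{Supplementary Material}
\setcounter{equation}{0}
\setcounter{subsection}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thesubsection}{S.\arabic{subsection}}

\subsection{Proof of Lemma~\ref{lm:barron}}
\label{app:barron}

The product $\prod_j\hat p_j(y_j)$ telescopes to $\int\prod_jp_\Omega(y_j)\,\nu(d\Omega)$. Restricting this integral to $A_\epsilon$ and applying Jensen's inequality gives
\[
nR_n=-\E\log\int\prod_{j=1}^n\frac{p_\Omega(y_j)}{p_{\Omega_0}(y_j)}\,\nu(d\Omega)
\le-\log\nu(A_\epsilon)+n\int D(p_{\Omega_0}\|p_\Omega)\,\nu(d\Omega\mid A_\epsilon).
\]
The last integral is at most $\epsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

The risk inequality is Lemma~\ref{lm:barron} applied to $A_{1/n}$, so it remains to bound the prior mass. Put
\[
\epsilon=\frac1{4n},\qquad\delta=\frac1{2Vn^{1/2}p}.
\]
Then $A_\epsilon\subset A_{1/n}$, $\delta\le\rho/2$ and $\delta^2(\tr\,\Sigma_0)^2\le\epsilon$.

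\medskip
\noindent{\it More than a third of $Q_\delta$ lies in $A_\epsilon$.}
Let $\Omega=\Omega_0+\Delta$ be uniform on $Q_\delta$, and let $b_1,\ldots,b_p$ be the eigenvalues of $\Sigma_0^{1/2}\Delta\Sigma_0^{1/2}$, so that $\sum_ib_i^2=\tr(\Sigma_0\Delta\Sigma_0\Delta)$. The moment $\E(\Delta_{jk}\Delta_{li})$ equals $\delta^2/3$ if $\{j,k\}=\{l,i\}$ and is zero otherwise. Since $\sigma_{ij0}^2\le\sigma_{ii0}\sigma_{jj0}$,
\[
\E\sum_ib_i^2=\sum_{i,j,k,l}\sigma_{ij0}\sigma_{kl0}\,\E(\Delta_{jk}\Delta_{li})
=\frac{\delta^2}3\Big\{(\tr\,\Sigma_0)^2+\sum_{i\ne j}\sigma_{ij0}^2\Big\}<\frac{2\epsilon}3.
\]
By Markov's inequality, $\sum_ib_i^2\le\epsilon$ with probability greater than $1/3$. On this event the eigenvalues $1+b_i$ of $\Sigma_0^{1/2}\Omega\Sigma_0^{1/2}$ are at least $1/2$. Hence $\Omega\in\mathcal S_p$, and $\log(1+b)\ge b/(1+b)$ gives
\[
D(p_{\Omega_0}\|p_\Omega)=\frac12\sum_i\{b_i-\log(1+b_i)\}\le\frac12\sum_i\frac{b_i^2}{1+b_i}\le\epsilon .
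\]
Thus $A_\epsilon\cap Q_\delta$ has volume greater than $(2\delta)^d/3$.

\medskip
\noindent{\it Volume times density.}
Define two numbers in $(0,1]$ by
\begin{equation}
\label{eq:a}
a_0=\frac{2\delta}{13}\log\frac1\delta=\frac{\log(2Vn^{1/2}p)}{13Vn^{1/2}p},
\qquad
a_1=2\delta c=\frac{c}{Vn^{1/2}p}.
\end{equation}
In Part (2), the prior density is at least $c^d$ on $A_\epsilon\cap Q_\delta$, by \eqref{eq:c} and $Z\le1$. Therefore
\begin{equation}
\label{eq:mass2}
\nu(A_\epsilon)>\tfrac13\,a_1^d .
\end{equation}
This is at least $(a_1/3)^{p^2}$, as required.

In Part (1), let $d_0\le p_0$ and $d_1\le p_1$ count the zero and nonzero free elements of $\Omega_0$. Keep only $\tau\in[1,2]$, at the cost of a factor $1/5$. At each zero element, \eqref{eq:hs2} lets us use the lower bound $\log(1/\delta)/13$ in place of $c$. Therefore
\begin{equation}
\label{eq:mass1}
\nu(A_\epsilon)>\tfrac1{15}\,a_0^{d_0}a_1^{d_1}.
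\end{equation}
This is at least $a_0^{p_0}(a_1/15)^{p_1}$ because $p_1\ge1$. Part (1) follows since $V\ge M$. \qed

\medskip
\noindent{\it Remark.} The same proof covers any fixed $\tau>0$. Choose $c$ for that $\tau$, and require also $V\ge M/\tau$. Then \eqref{eq:hs} gives $h_\tau\ge2\log(2Mn^{1/2}p)/(13\tau)$ on $(-\delta,\delta)$. Take $a_0$ to be $2\delta$ times this bound, which is at most one because $h_\tau$ is a density. Part (1) follows with $C_1=2M/(13\tau V)$.

\subsection{Proof of Theorem~\ref{thm:const}}
\label{app:const}

For Part (1), let $r=2/(Mn_0^{1/2}p)$ and $x\in\{-1,1\}^p$. The matrix $\Omega_0-rxx'$ lies in the closure of $Q_r$, so it is positive semidefinite. Evaluating its quadratic form at $\Sigma_0x$ gives $x'\Sigma_0x\le1/r$. Averaging over all $x$ gives $\tr(\Sigma_0)\le1/r$.

For Part (2), put $\theta=n_0^{1/2}$. Let $a_0,a_1$ be given by \eqref{eq:a} with $V=\theta U$, so that \eqref{eq:mass2} and \eqref{eq:mass1} hold. Let $\alpha_0,\alpha_1$ be the same expressions with $V=U$. With $w=Un^{1/2}p/\theta\ge p$, we have
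\[
\theta\alpha_1=\frac cw\le1,\qquad
\theta\alpha_0=\frac{\log(2w)+\log\theta}{13w}\le1+\frac{\log\theta}p\le\theta^{1/p}.
\]
Hence $a_k\ge\alpha_k/\theta\ge\alpha_k^2\,\theta^{-1/p}$ for $k=0,1$. Use the first of these lower bounds at the $p$ diagonal elements and the second at the $p(p-1)/2$ other free elements. Since $p_0+p_1=p^2$,
\[
a_0^{d_0}a_1^{d_1}\ge\theta^{-p-(p-1)/2}\,\alpha_0^{p_0}\alpha_1^{p_1}
\ge\big(n_0^{-1/p}\alpha_0\big)^{p_0}\big(n_0^{-1/p}\alpha_1\big)^{p_1}.
\]
In the same way $a_1^d\ge(n_0^{-1/p}\alpha_1)^{p^2}$. Substituting in \eqref{eq:mass1} and \eqref{eq:mass2} proves the claim.

For Part (3), take $p=2$ and $\Sigma_0=uu'+t\,vv'$, where $u=(1,1)'/\sqrt2$, $v=(1,-1)'/\sqrt2$ and $t\ge1$. Then $M=1$. Let $t=n^{1/2}/2$ and $n\to\infty$. A perturbation in the cube of \eqref{eq:cube} has operator norm less than $2n^{-1/2}=1/t$, the smallest eigenvalue of $\Omega_0$. So \eqref{eq:cube} holds with $n_0=n$. All elements of $\Omega_0$ tend to $1/2$, so $c$ and $\rho$ can be kept fixed under the Bayesian graphical lasso, or under the graphical horseshoe with exponential diagonal densities. Both priors have bounded density near this limit; for the horseshoe, note that $h_\tau(x)\le1/|x|$.

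On $A_{1/n}$, the eigenvalue formula for the divergence forces $b_1,b_2=O(n^{-1/2})$. Hence $u'\Delta u$, $t^{1/2}u'\Delta v$ and $t\,v'\Delta v$ are all $O(n^{-1/2})$, and
\[
\nu(A_{1/n})=O(n^{-3/2}t^{-3/2})=O(n^{-9/4}).
\]
Here $p_0=0$ and $p_1=4$. With fixed constants, either part of Theorem~\ref{thm:main} would give a lower bound of order $n^{-2}$, a contradiction. \qed

\medskip
\noindent{\it Remark.} The same matrices, with $t\ge8$ fixed, justify the comment in Section~\ref{sec:intro}. The inner cube of \citet{li2019} has sides $(\omega_{ij0},\omega_{ij0}+\epsilon^{1/2}/4)$ in this case. At its corner $\Delta=(\epsilon^{1/2}/4)I$, the divergence is $(1+t^2)\epsilon/64+o(\epsilon)$. That cube is therefore not contained in $A_\epsilon$ for small $\epsilon$.

\end{document}
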